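# Integer Multicommodity Flows with Sublogarithmic Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an undirected supply graph $G=(V,E)$ with demand edges $D$, capacities $c$ and fractionally routable requests $r^*$. Put $m=|E|+|D|+4$. Srivastav and Stangier proved that an integer multiflow can deliver a $(1-\epsilon)$-fraction of every request when all capacities and requests are $\Omega(\epsilon^{-2}\log m)$. We weaken both hypotheses.

a) Capacities $\Omega(\epsilon^{-3/2}\sqrt{\lambda\log m}+\epsilon^{-2}\lambda^2)$ suffice, where $\lambda=\ln(2+\epsilon^{-1}\ln m)$. For fixed $\epsilon$ this lowers the threshold from $\log m$ to $\sqrt{\log m\,\log\log m}$.

b) Requests of size $2/\epsilon$ suffice.

No capacity is exceeded. The algorithm is randomized and runs in expected polynomial time. It rests on a rounding theorem for undirected graphs with multiplicative error $1+\epsilon$ and, for fixed $\epsilon$, additive error $O(\sqrt{\log m\,\log\log m})$.

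**Keywords:** integer multicommodity flows, randomized rounding, hierarchical decompositions, local lemma.

## 1 Introduction

**(a) The Problem:**

Let $G=(V,E)$ be an undirected graph with capacities $c:E\to\mathbb N$, and let $D$ be a set of demand edges with requests $r:D\to\mathbb N$. A multiflow sends a flow of value $f(d)$ between the ends of each $d\in D$. It is *subject to* $c$ if the total flow on each edge $e$, counting both directions, is at most $c(e)$.

Following Srivastav and Stangier [17], we first reduce the requests by linear programming until they are fractionally routable, with minimum total reduction. Call the reduced requests $r^*$ (this is $r-K_R$ in [17]). For fractionally solvable instances $r^*=r$.

**(1.1) Capacity Threshold Problem**

How large must the capacities be to guarantee an integer multiflow subject to $c$ with $f(d)\ge(1-\epsilon)r^*(d)$ for every $d$?

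Put $m=|E|+|D|+4$. The main theorem of [17] gives such a flow when $c,r^*=\Omega(\epsilon^{-2}\log m)$.

**(b) The Results:**

**Theorem** *There is an absolute constant $c_0$ with the following property. Let $G$ be undirected, $0<\epsilon<1$ and $\lambda=\ln(2+\epsilon^{-1}\ln m)$. Suppose that*
$$c(e)\ \ge\ c_0\left(\epsilon^{-3/2}\sqrt{\lambda\ln m}+\epsilon^{-2}\lambda^2\right)\qquad\text{for all }e\in E .$$
*Then a randomized algorithm finds, in expected polynomial time, an integer multiflow subject to $c$ with $f(d)=\lfloor(1-\epsilon/2)r^*(d)\rfloor$ for all $d$. In particular $f(d)\ge(1-\epsilon)r^*(d)$ whenever $r^*(d)\ge2/\epsilon$.* □

This threshold is $o(\epsilon^{-2}\log m)$ whenever $\log(1/\epsilon)=o(\sqrt{\log m})$. For $\epsilon=1/2$ we obtain:

**Corollary** *Suppose an undirected instance is fractionally solvable, all requests are at least $2$, and all capacities are at least a suitable constant times $\sqrt{\ln m\,\ln\ln m}$. Then an integer multiflow subject to $c$ with $f(d)\ge r(d)/2$ for all $d$ can be found in expected polynomial time.* □

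Unlike the algorithm of [17], ours is not deterministic, and its constants are very large.

**(c) The Methods:**

The logarithm in [17] comes from a union bound over all edges. We round instead from the top down in a hierarchy of clusters, each with at most $K$ boundary edges. Inside a cluster, the through traffic is represented by $K^{O(1)}$ small networks. One level then costs an additive error of order $\log K$. Three further arguments are needed.

1. *Multiplicative errors must not add up over the levels.* We charge them to the variance of the rounding, and a concave potential bounds the total variance (Lemma 3.3).
2. *A cluster may have too many children for a union bound.* Most cuts between the children are then large. This lets us remove offending pieces of paths and replace them by widely spread detours (Lemma 4.1).
3. *Additive errors must not add up either.* An excess can arise only on a piece that lies on a cycle of a nearby ancestor cluster. Adding random cycles modulo 2 moves older excess away from such pieces (Lemma 5.2).

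The detours cost $O(\log m/\log K)$. Balancing this against $\log K$ gives the square root.

**(d) Related Work**

The logarithmic threshold goes back to randomized rounding, due to Raghavan and Thompson [15]. Leighton, Rao and Srinivasan [11] used the local lemma to obtain better bounds when all flow paths are short. In directed graphs, fractional load $1$ can force integer load $\Omega(\log m/\log\log m)$ [11, 6], so our rounding theorem is false there.

For undirected graphs, Andrews [1] combined Räcke's decompositions with the local lemma and routed an inverse polylogarithmic fraction of the optimum with congestion $(\log\log m)^{O(1)}$. Chuzhoy and Li [7] reached congestion $2$. Closest to our problem is the work of Chalermsook, Chuzhoy, Ene and Li [4], who serve all demands concurrently with constant congestion. All three results lose a polylogarithmic factor in the amount routed. I know of no published result that keeps a $(1-\epsilon)$-fraction in general undirected graphs with capacities $o(\log m)$.

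Several of our ideas are borrowed. Replacing a cluster of small boundary by a small network is the theme of Chuzhoy's vertex sparsifiers [5]. Coppersmith and Elkin [8] exploited the fact that consistent shortest paths have few branch points. Turning length guarantees into congestion guarantees by multiplicative weights follows Räcke [14].

## 2 Tools and Normalization

**(2.1) Unit Routing Problem**

INPUT: An undirected multigraph, $k$ pairs of distinct terminals, and for each pair a probability distribution on paths joining it. Let $x(e)$ be the expected number of paths through $e$.

OUTPUT: One path for each pair, with load close to $x$.

Until Theorem 5.3, let $m\ge|E|+k$ and $1/m\le\epsilon\le1/2$. Put
$$w=\lceil\epsilon^{-1}\ln m\rceil,\qquad \theta=\frac{\epsilon}{100\ln w},\qquad \xi=w^{-2},\qquad W=w^7,$$
$$K=\max\left(w^{100},\left\lceil \exp\sqrt{\theta\ln m}\,\right\rceil\right),\qquad g=\left\lceil \frac{8c_1\ln K}{\theta}\right\rceil,\qquad \Gamma=g+\frac{\ln m}{\ln K}.$$
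The absolute constant $c_1$ is chosen in Lemma 4.1. Enlarging $m$, we assume that it exceeds a constant depending on $c_1$. Then $\ln K\le w$, $g\le w^3$, $\xi\le\theta$ and $K\le m^{O(1)}$. Exponents hidden in $K^{O(1)}$ never depend on $c_1$.

We use six known facts.

**Fact A.** Let $X$ be a sum of independent 0-1 variables, with mean $\mu$ and variance $v$. For $0<u\le1$ we have $\Pr(X>\mu+uv+a)\le \exp(-ua)$. This follows from Markov's inequality and $\exp(y)\le1+y+y^2$ for $|y|\le1$.

**Fact B** ([12] and [9, Theorem 2.2], with weights twice the probabilities). Consider bad events, each depending on at most $n$ of a set of independent variables. Suppose that for each variable the probabilities of the bad events depending on it sum to at most $1/(8n)$. Then resampling avoids all bad events after an expected polynomial number of steps. In its output, any event depending on $j$ variables has at most $2^{j/n}$ times its original probability.

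**Fact C** ([16], iterated). In a finite product space, the probability that given events are certified by pairwise disjoint sets of coordinates is at most the product of their probabilities.

**Fact D** ([13]). For a connected graph on $n$ vertices, one can compute in polynomial time a laminar family of vertex sets with the following properties. Each vertex lies in $O(\log n)$ members. If the demand separated by each member is at most its number of boundary edges, then the demand is fractionally routable with load $O(\log^3n)$.

We add all singletons to the family and replace each member by its connected components. This preserves both properties.

**Fact E** (Jaeger's 8-flow theorem [10]). Every graph has three even subgraphs that together cover all non-bridges. They can be found in polynomial time.

**Fact F** (multiplicative weights [3]). Suppose an oracle returns, for each positive probability vector $\ell\in\mathbb R^n$, a vector $a\in[-M,M]^n$ with $\ell\cdot a\le\eta/2$. Then $O(M^2\eta^{-2}\ln 2n)$ calls yield vectors whose average is at most $\eta$ in every coordinate.

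Call an instance *normal* if:

- its graph is connected, has maximum degree at most $4$ and has at most $m^5$ edges;
- each pair has $K$ equally likely simple paths, repetitions allowed;
- $x\le K$.

**Lemma 2.1** *If normal instances can be rounded with load $(1+2\epsilon)x+O(\Gamma)$, then the given instance can be rounded with load $(1+6\epsilon)x+O(\Gamma)$.*

*Proof.* Sample $K$ paths per pair and give each the weight $1/K$. By Fact A, with probability at least $1/2$ the new loads satisfy $x'\le(1+\epsilon)x+1$. Delete unused edges. Split each other edge $e$ into $\lceil x'(e)/K\rceil$ parallel copies, each carrying at most $K^2$ sampled paths.

A vertex with $j$ *ports* (incident edges and terminal occurrences) is now replaced by a $j\times j$ grid, with port $a$ at position $(a,1)$. A path from port $a$ to port $b$ runs straight from $(a,1)$ to $(a,a)$, then to $(b,a)$, then to $(b,1)$. Row $a$ and column $a$ carry only paths through port $a$. Hence each component of the result is normal.

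Round the components and contract the grids. Since $O(\Gamma)\le\epsilon K$, the copies of $e$ together carry at most $(1+3\epsilon)x'(e)+O(\Gamma)$ paths. □

From now on the instance is normal. For a vertex set $A$, let $E(A)$ be its set of inner edges and $\delta(A)$ its set of boundary edges. Boundaries in $G[A]$ are written $\delta_A$.

For an edge set $F$, let $\partial F$ be its set of odd-degree vertices, and let $\oplus$ denote symmetric difference. If $\partial F=\{u,v\}$, then $F$ contains a $u$–$v$ path. So any piece of a path may be replaced by an edge set with the same $\partial$.

A *pin* of $A$ is a vertex of $A$ that is an end of an edge of $\delta(A)$, or a terminal of a pair whose paths do not all lie in $A$. If $|\delta(A)|\le K$, then $A$ has at most $K+2K^3\le K^4$ pins. A pin of $A$ that lies in $B\subseteq A$ is a pin of $B$.

## 3 Networks and the Cluster Hierarchy

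Let $A$ be connected with $|\delta(A)|\le K$. A *type* $\tau$ of $A$ is a nonempty family of edge-disjoint paths in $G[A]$, each joining two distinct pins, together with a *mass* $\pi(\tau)\ge0$. Given a list of types, let $y_A(e)$ be the total mass of the types containing $e$. We shall always have $y_A\le2K$. Every path has an edge at a pin, so
$$\sum_\tau\pi(\tau)|\tau|\le8K^5.\tag{1}$$

A *network* $H$ for $A$ consists of one path $P_{uv}$ in $G[A]$ for every two pins. We also write $H$ for the union of these paths.

- The *segments* of $H$ are its maximal paths whose inner vertices are non-pins of degree two in $H$.
- The *route* of a family of paths between pins is $\bigoplus P_{uv}$, taken over their end pairs. It is a union of segments.
- A type *uses* a segment $\sigma$ if $\sigma\subseteq P_{uv}$ for one of its end pairs. Let $L(\sigma)$ be the mass of the types using $\sigma$.
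- Put $L_H(e)=L(\sigma)$ for $e\in\sigma$, and $L_H(e)=0$ outside $H$.

Fix
$$\eta=K^{-25},\qquad\gamma=K^{-52},\qquad\Delta=\gamma K^{-32},\qquad\rho=\gamma\Delta/(4K^8).$$
Given lengths $\ell$ on $E(A)$, an edge of a segment is *exceptional* if there is another segment within distance $\rho$ of both its ends. Distances are measured in $G[A]$.

**Lemma 3.1** *There is a number $T=K^{O(1)}$, independent of $A$, such that we can compute networks $H_1,\dots,H_T$, with length functions $\ell_1,\dots,\ell_T$ of total length $1$, satisfying:*

*(i) each network has at most $K^{16}$ segments;*

*(ii) $\frac1T\sum_tL_{H_t}(e)\le y_A(e)+\eta$ for every $e$;*

*(iii) every edge is exceptional in at most $\eta T$ networks.*

*Proof.* Fix positive lengths $\ell$ of total $1$. For a subgraph $H$ connecting the pins, put
$$\Psi(H)=\gamma\,\ell(H)+\sum_{\{u,v\}\text{ pins}}\left(\mathrm{dist}_H(u,v)-\mathrm{dist}_{G[A]}(u,v)\right).$$
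Start with $H=G[A]$, so that $\Psi=\gamma$, and alternate two operations.

First, replace $H$ by the union of its shortest paths between pins. Break ties lexicographically, so that any two of them intersect in a subpath or not at all. This does not increase $\Psi$. The pins and the ends of these intersections cut each path into at most $K^4+K^8$ pieces, which gives (i).

Second, suppose a segment has a subpath of length at least $\Delta$ whose ends are both within distance $\rho$ of another segment. The two nearest points bound a subpath of that other segment. Delete the longer of the two subpaths, and add the two shortest connections. A pin-to-pin path that used a deleted edge used the whole deleted subpath, so each pin distance grows by at most $2\rho$. Thus $\Psi$ changes by at most $K^8\rho+2\gamma\rho-\gamma\Delta\le-\gamma\Delta/2$.

After at most $2/\Delta$ rounds the second operation no longer applies. The exceptional edges then have total length at most $K^{32}\Delta=\gamma$. Each $P_{uv}$ is within $\gamma$ of being shortest in $G[A]$. By (1), the vector
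$$a(e)=L_H(e)-y_A(e)+3K\eta^{-1}\mathbf 1[e\text{ is exceptional}]$$
satisfies $\ell\cdot a\le\gamma(8K^5+3K^{26})\le\eta/2$. Fact F gives (ii) and (iii). □

Next we split $A$, assuming $|A|\ge2$. Let $\mathcal T_A$ be the family of Fact D for $G[A]$. Working from the smallest members upwards, choose a spanning tree of $G[A]$ that is connected on every member. Let $\Theta_A$ be its smallest subtree containing all pins.

The pins and the vertices of degree at least three in $\Theta_A$ are *marked*. They cut $\Theta_A$ into paths, called *branches*. Put
$$\nu(e)=\frac1{|E(A)|}+\sum_t\ell_t(e),\qquad\Lambda=K^{26},\qquad\beta=\frac{\rho}{30\Lambda}.$$
A set $S\subseteq A$ is *light* if it has no marked vertex and $\nu(E(S))\le\beta$. For light sets $\delta(S)=\delta_A(S)$. A family of disjoint non-light sets has at most $M=2K^4+(T+1)/\beta=K^{O(1)}$ members.

**Lemma 3.2** *We can partition $A$ into connected sets, its children, such that:*

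*(i) each child $B$ has $|\delta(B)|\le K$ and is light or a singleton;*

*(ii) each light $S\in\mathcal T_A$ with $|\delta(S)|\le K$ lies inside a child;*

*(iii) for each child $B$, the set $\Theta_A\cap E(B)$ is empty or is a subpath of one branch joining two pins of $B$;*

*(iv) only $K^{O(1)}$ children $B$ are cut children, meaning that $G[A\setminus B]$ is disconnected.*

*Proof.* As initial parts take the maximal sets among the singletons and the sets in (ii). Fix one part $B_0$. For another part $B$, let $U(B)$ be the union of the parts that $B$ separates from $B_0$, and put $\bar U(B)=B\cup U(B)$.

For a cut part $B\neq B_0$, consider $\bar U(B)$ and the sets $\bar U(B)\setminus U(B')$ with $B'\subseteq U(B)$ a cut part. While one of these sets is light and has at most $K$ boundary edges, merge it into one part. This preserves (i) and (ii).

The spanning tree stays connected on each part, since a tree path leaving a merged set would have to return through the same old part. A non-singleton child has no marked vertex, so (iii) follows.

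At the end, the relation $B'\subseteq U(B)$ orders the cut parts other than $B_0$ as a forest. Each of them satisfies
$$|\delta_A(\bar U(B))|+|\delta_A(U(B))|\le K.\tag{2}$$
Hence no $\bar U(B)$ is light, and the forest has at most $M$ leaves.

Along a root-to-leaf chain $B_1,B_2,\dots$, the sets $\bar U(B_j)\setminus U(B_{j+1})$ with $j$ of equal parity are disjoint. So at most $2M$ of them are non-light. Each of the others has more than $K$ boundary edges, and then (2) gives $|\delta_A(\bar U(B_j))|>|\delta_A(\bar U(B_{j+1}))|$. The chain therefore has length at most $(2M+1)K$. □

**(3.1) Hierarchy Construction BUILD**

Start with the cluster $V$, which has depth $0$, no pins and no types. For each non-singleton cluster $A$, compute its networks and then its children. Finally give types to the children as follows.

A pair is *born at* $A$ if its paths all lie in $A$, but not all in one child. Let $x_A$ be the load of these pairs.

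Call $H_t$ *irregular at* the child $B$ if it has edges in $E(B)$ and all of them are exceptional. Otherwise it is *regular at* $B$. Since $B$ has $\ell_t$-diameter at most $\beta$, a regular network has at most one segment with edges in $E(B)$. We denote it by $\sigma_t$ when $B$ is understood.

The *trace* of a path in $B$ is the family of its maximal nontrivial subpaths in $B$. The types of $B$ are:

- the *inherited* types: the traces of the segments $\sigma_t$, with masses $L(\sigma_t)/T$;
- the *new* types: the nonempty traces of the paths of pairs born at $A$, with masses $1/K$.

All these paths end at pins of $B$. For inherited types this holds because the trace of $\sigma_t$ is also the trace of any $P_{uv}\supseteq\sigma_t$. This completes the construction.

A child has at most $|E(A)|/K$ inner edges, so the depth is at most $h_0=1+5\ln m/\ln K\le\ln m$. Lemma 3.1 gives $y_B\le y_A+\eta+x_A$. By induction,
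$$y_A(e)+\eta+x_A(e)\le x(e)+1\le2K.\tag{3}$$
A network irregular at $B$ has an exceptional edge at a pin of $B$. Hence
$$\text{at least }(1-4K^4\eta)T\ge T/(1+\xi)\text{ networks are regular at }B.\tag{4}$$

We now assign a budget to each segment. Segments of different networks count as different. Let $\sigma$ be a segment of a network of $B$, and let $A$ be the parent of $B$.

Let $R_\sigma$ be the set of indices $t$ whose inherited type uses $\sigma$. Let $L_0(\sigma)$ be the mass of the new types using $\sigma$. For a type $\tau$ of $A$, put $q_\tau=|\{t\in R_\sigma:\tau\text{ uses }\sigma_t\}|/T$. Then
$$L(\sigma)=L_0(\sigma)+\frac1T\sum_{t\in R_\sigma}L(\sigma_t)=L_0(\sigma)+\sum_\tau\pi(\tau)q_\tau .$$
Put $\mathcal V(\sigma)=\sum_\tau\pi(\tau)q_\tau(1-q_\tau)$.

Let $\varphi(u)=u+u\ln(W/u)$ for $0<u\le W$, with $\varphi(0)=0$ and $\varphi(u)=W$ for $u>W$. This function is concave and nondecreasing. Define
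$$Z(\sigma)=\varphi(L(\sigma))+\frac1T\sum_{t\in R_\sigma}\varphi(L(\sigma_t)),$$
$$b(\sigma)=(1+\xi)^{\mathrm{depth}(B)}\big(L(\sigma)+3\theta Z(\sigma)\big),\qquad \bar b(\sigma)=\frac1T\sum_{t\in R_\sigma}b(\sigma_t).$$

**Lemma 3.3** *Omitting the argument $\sigma$, we have:*

*(i) $L\le b\le(1+\epsilon)L+1$;*

*(ii) $b\ge(1+\xi)(\bar b+L_0)$;*

*(iii) $b\ge\bar b+L_0+2\theta(\mathcal V+L_0)$ if $L\le W/2$.*

*Proof.* Concavity gives $Z\le2\varphi(L)\le16L\ln w+2$. Together with $(1+\xi)^{h_0}\le1+2\epsilon/w$, this proves (i).

The cluster $A$ has at most $T$ inherited types. Write their masses as $u_\tau/T$. Expanding the definition of $Z$ gives
$$\Xi:=Z(\sigma)-\frac1T\sum_{t\in R_\sigma}Z(\sigma_t)=\varphi(L)-\frac1T\sum_{\tau\text{ inherited}}q_\tau\varphi(u_\tau).$$
By concavity and monotonicity, $\Xi\ge0$. Therefore $b\ge(1+\xi)(\bar b+L_0)+3\theta\,\Xi$, which proves (ii).

For (iii) we may assume $L>0$. Put $a=\ln(W/L)\ge\ln2$. The tangents at $L$ and at $2L$ give
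$$\varphi(u)\le L+au,\qquad\varphi(u)\le2L+(a-\ln2)u .$$
Combine them with weights $q$ and $1-q$, and multiply by $q$. Since $q(2-q)\le 1$,
$$q\varphi(u)\le L+aqu-q(1-q)u\ln2 .$$
Sum over the inherited types and use $\varphi(L)=L+aL$:
$$\Xi\ \ge\ a\Big(L_0+\sum_{\tau\text{ new}}\pi(\tau)q_\tau\Big)+\ln2\sum_{\tau\text{ inherited}}\pi(\tau)q_\tau(1-q_\tau)\ \ge\ (\mathcal V+L_0)\ln2 .$$
As $3\ln2>2$, (iii) follows. □

## 4 Randomized Selection with Detours

Fix a non-singleton cluster $A$. An edge joining two of its children is a *crossing edge*. There are two kinds of *agents*.

- A pair born at $A$ has its $K$ paths as *options*. Each option is a single *strand*.
- A *task* is a family of paths between pins of $A$. Its options are its routes in $H_1,\dots,H_T$, and the strands of an option are its segments.

We assume that there are at most $K^{22}$ tasks. A pair born at $A$ that meets a child $B$ has a path through $\delta(B)$. So each child is met by options of at most $K^{23}$ agents.

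A *test at* a child $B$ specifies some options and one *counted strand* in each of them. This strand must contain an edge with an end in $B$; for a task, that edge must be non-exceptional. Let $\mu$ and $v$ be the mean and variance of the number of agents choosing a specified option, under independent uniform choices.

**Lemma 4.1** *Given $K^{O(1)}$ tests at each child, we can choose in expected polynomial time an option for every agent, edge-disjoint subpaths (gaps) of each chosen strand, and for each gap a path in $G[A]$ with the same ends (its detour), such that the following hold.*

*(i) For every child $B$, each path in the trace of a chosen strand lies in a gap or shares no edge with any gap. The ends of every gap are connected in $G[A]-E(B)$.*

*(ii) For a test at $B$, let $X^*$ be the number of chosen counted strands that retain, outside their gaps, an edge with an end in $B$. Then*
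$$X^*\le\mu+\theta v+g/4\quad\text{if }\mu\le2W,\qquad X^*\le\mu+\xi(\mu+W)/8\quad\text{always}.$$
*In particular $X^*\le(1+\theta)\mu+g/4$.*

*(iii) Let $Y_e$ be the number of detours through $e$, plus the number of tasks choosing a network in which $e$ is exceptional. Then $\mathbb E\,z^{Y_e}\le4$ for $z=K^{1/4}$.*

*Proof.* **Step 1: links.** Orient each strand. Divide its crossing edges into consecutive blocks of $\Lambda$ edges, ignoring an incomplete last block. In Step 6, each block receives a *marker*: the first vertex of a uniformly random edge of the block. The markers cut the strand into *links*. Until then we refer to links only by their positions.

The *span* of a link runs from the beginning of the block of its first marker to the end of the block of its second marker. For the first and last links, it extends to the respective end of the strand. A span has at most $2\Lambda$ crossing edges, and an edge lies in at most two spans of a strand.

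**Step 2: the cuts.** Each vertex lies in at most $h=w^2$ members of $\mathcal T_A$. A member is *outer* if it is not contained in a child. An outer set is *tame* if it is light and meets no cut child; otherwise it is *wild*.

There are $K^{O(1)}$ wild sets. Indeed, at most $hM$ members are non-light, and an outer set meeting a cut child contains one of that child's boundary edges.

A *zone* is a component of $G[A]$ after all cut children are deleted. There are $K^{O(1)}$ zones. Let $\kappa$ be $K^{16}$ times their number.

A wild set $S$ is *narrow* if $|\delta_A(S)|\le\kappa K$. All other outer sets are *wide*. Put $\kappa_S=1$ for tame sets and $\kappa_S=\kappa$ for wild sets. By Lemma 3.2(ii), every wide set has $|\delta_A(S)|>\kappa_SK$.

A child is *critical* if it is a cut child, or contains an end of an edge $e$ with $\nu(e)>\beta$, or contains an end of an edge of $\delta_A(S)$ for a narrow set $S$. There are $K^{O(1)}$ critical children.

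A span is *free* if it is neither first nor last on its strand and meets no critical child. An agent is *protected at* $B$ if a non-free span of one of its options meets $B$. Each option has $K^{O(1)}$ non-free spans, so each agent is protected at $K^{O(1)}$ children.

Let $\Omega(B)$ be the union of the children met by those free spans, of all options, that meet $B$. If nonempty, this set is connected and contains no critical child. Put
$$N(S)=\{B:\ \Omega(B)\text{ contains an end of an edge of }\delta_A(S)\}.$$
Each child is met by $K^{O(1)}$ spans, so $|N(S)|\le K^{O(1)}|\delta_A(S)|$. Nothing defined so far is random.

**Step 3: the options.** For a test with $\mu\le2W$, write $\mu=\mu_1+\mu_2$ and $v=v_1+v_2$. Here index 1 refers to the agents protected at its child, and index 2 to the others. Put $a_j=\mu_j+\theta v_j+g/8$. By Fact A, the count of group $j$ exceeds $a_j$ with probability at most $p=K^{-c_1}$.

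There are two kinds of bad events:

- in a test with $\mu\le2W$, the protected count exceeds $a_1$;
- in any test, the full count exceeds $\mu+\xi(\mu+W)/8$.

An event of the second kind has probability at most $\exp(-\xi^2W/64)\le p/m^6$. So the bad events involving one agent have total probability $K^{O(1)}p$. For large $c_1$, Fact B applies with $n=K^{23}$. We use it to choose the options.

**Step 4: small hitting sets.** A *witness* for a test with $\mu\le2W$ is a set of $\lfloor a_2\rfloor+1\le5W$ unprotected agents that chose specified options. For a wide set $S$, put
$$j_S=\left\lceil w^2|\delta_A(S)|/(\kappa_SK)\right\rceil\ge w^2 .$$
There are at most $K^{O(1)}j_S$ tests at children in $N(S)$, and hence at most $K^{O(j_S)}$ multisets of $j_S$ such tests. By Facts C and B, a given multiset has pairwise disjoint witnesses with probability at most $(2p)^{j_S}$. For large $c_1$, the sum over all multisets is at most $2^{-j_S}$. This fixes $c_1$.

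For each wide $S$, greedily take a maximal family of disjoint witnesses at children in $N(S)$, and let $I_S$ be its union. If some family has $j_S$ or more members, repeat Step 3. Since $|\mathcal T_A|\le m^6$, this happens with probability at most $1/2$. Now $I_S$ meets every witness at a child in $N(S)$, and
$$\kappa_S|I_S|\le a_S:=10Ww^2|\delta_A(S)|/K.$$

**Step 5: the gaps.** Each gap will be an interval of links. A link outside all gaps is *alive*. A witness at $B$ is alive if each of its counted strands has an alive link whose span meets $B$. A child with an alive witness is *violated*.

For wide $S$, let $\omega_S$ be the sum, over all gaps created so far, of the probability that $S$ separates the two end markers. Put $\Phi_S=\exp(\omega_S/(8ha_S))$. Repeat the following while possible.

1. Among the wide sets $S$ for which $N(S)$ contains a violated child, take one maximizing $\Phi_S/a_S$.
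2. Take an alive witness at such a child $B$, an agent of $I_S$ in it, and that agent's counted strand $P$.
3. Consider the alive links of $P$ whose spans are free and meet a violated child of $N(S)$ in the zone of $B$. Make a single gap from the first to the last of these links, absorbing older gaps between them.

*Each $S$ is chosen at most $a_S$ times.* The set of violated children only shrinks, so a combination of $S$, strand and zone never recurs. For wild $S$ this allows at most $\kappa|I_S|$ steps.

For tame $S$, the union of $S$ and the sets $\Omega(B)$ with $B\in N(S)$ lies in one zone. Its $\ell_t$-diameter is at most $(16\Lambda+7)\beta\le\rho$ for every $t$. A strand of a task taken in item 2 has a non-exceptional edge inside this union. No second segment of the same network can then meet the union. So each agent of $I_S$ is taken at most once.

*If an outer set $S'$ separates the ends of the new gap, then $S'$ is wide and was eligible in item 1.* The ends lie in sets $\Omega(B_1)$ and $\Omega(B_2)$, where $B_1,B_2\in N(S)$ were violated. Let $e_j\in\delta_A(S)$ have an end in $\Omega(B_j)$.

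Suppose that neither $B_j$ belongs to $N(S')$. Then each connected set $\Omega(B_j)\cup e_j$ lies on one side of $S'$. So $S'$ contains both ends of one $e_j$ and no end of the other. Thus $S'$ crosses $S$, contrary to laminarity. Hence some $B_j$ belongs to $N(S')$. Since $N(S')$ is empty for narrow sets, the claim follows.

At most $2h$ members separate two given vertices. Using $\exp(y)\le1+2y$ on $[0,1]$, a step for $S$ therefore increases $\sum\Phi_{S'}$ by at most $\Phi_S/(2a_S)$. Summing over all steps, the final values satisfy
$$\sum\Phi_S\le m^6+\tfrac12\sum\Phi_S .$$
Consequently
$$\omega_S\le8ha_S\ln(2m^6)\le w^{13}|\delta_A(S)|/K.\tag{5}$$

A child that is still violated lies in no $N(S)$. Turn each alive link whose span is free and meets such a child into a gap of its own. No outer set separates its ends. Now no witness is alive, and together with Step 3 this proves (ii).

Markers are ends of crossing edges, which gives the first part of (i). Both ends of a gap lie in one zone, which gives the second part for cut children. For any other child $B$, the graph $G[A\setminus B]$ is connected, and a marker in $B$ has a neighbour in $A\setminus B$.

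**Step 6: the detours.** Give each pair of vertices a demand equal to the expected number of gaps with these ends. Wide sets satisfy (5), and narrow sets separate no demand. A child contains in expectation at most $2K^{23}K/\Lambda\le1/K$ gap ends, which handles the members inside children. By Fact D the demand is routable with load at most $w^{17}/K\le K^{-1/2}$.

Choose the markers independently, and sample each detour from this routing. Colour the gaps alternately along each strand. Detours of one colour are independent. By the Cauchy–Schwarz inequality, conditionally on the options, the number $Y'$ of detours through $e$ satisfies
$$\mathbb E\,z^{Y'}\le\exp(z^2K^{-1/2}/2)\le2 .$$
Put $Y''=Y_e-Y'$. By Lemma 3.1(iii), Fact B and the conditioning in Step 4, we have $\Pr(Y''\ge j)\le4(K^{22}\eta)^j$. So $\mathbb E\,z^{Y''}\le2$, and (iii) follows. □

## 5 Integer Flow Generation

We process the clusters from the top down. Each task of a cluster is a nonempty subfamily of one of its types, and it remembers that type. It stands for the obligation to supply one of the pairs with an edge set of the same $\partial$. The root has no tasks.

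Let $B$ have parent $A$ and grandparent $A^+$. A set $X\subseteq B$ is *open* if $X=\partial Q$ for some $Q\subseteq E(A^+)\setminus E(B)$.

Order the tasks of $A$ arbitrarily. Let $H_t$ be regular at $B$, with segment $\sigma_t$.

- If $\partial(\sigma_t\cap E(B))$ is open, the first $g$ tasks whose route contains $\sigma_t$ are *designated* for $(t,B)$. If there are fewer than $g$, all of them are designated.
- Otherwise nothing is designated, and we call the segment $\sigma_t$ *rigid*.

An option *enters $B$ with type $\tau$* in two cases. Either it is the path defining the new type $\tau$. Or $\tau$ is the inherited type of $\sigma_t$, the option is a route in $H_t$ containing $\sigma_t$, and its task is not designated for $(t,B)$.

We use three kinds of tests at $B$.

1. For segments $\sigma,\sigma'$ of networks of $B$: the options entering with a type that uses $\sigma$ but not $\sigma'$. We allow a dummy segment $\sigma'=\emptyset$, which no type uses.
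2. The routes in networks $H_t$ of tasks designated for $(t,B)$.
3. For each crossing edge $e$ at $B$: the options containing $e$, except routes in networks where $e$ is exceptional.

The counted strand is the pair's path, the segment $\sigma_t$, or the strand through $e$, as appropriate. These tests meet the requirements of Section 4.

**(5.1) Randomized Cluster Rounding ROUND($A$)**

INPUT: The tasks of $A$ and the pairs born at $A$.

OUTPUT: Fixed edges, tasks for the children, and postponed sets.

1. Apply Lemma 4.1, delete the gaps, and fix the detours.
2. Fix the remaining crossing edges of every chosen option.
3. For each chosen option and each child $B$ in which it has remaining edges:
   - if its network is irregular at $B$, fix these edges;
   - if it lies in $H_t$ and its task is designated for $(t,B)$, *postpone* the $\partial$ of these edges at $B$;
   - otherwise make the remaining paths in $B$ a task of $B$, of the type with which the option enters.

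Call two edge sets in $E(B)$ *equivalent* if their $\partial$'s differ by $\partial Q$ for some $Q\subseteq E(A)\setminus E(B)$. All options of one agent have the same $\partial$, so their intersections with $E(B)$ are equivalent. By Lemma 4.1(i), deleting gaps preserves the equivalence class. In particular, every postponed set is an open set of pins.

For segments of a cluster, let $n(\sigma\setminus\sigma')$ be the number of its tasks whose type uses $\sigma$ but not $\sigma'$. Let $L(\sigma\setminus\sigma')$ be the mass of such types, and put $n(\sigma)=n(\sigma\setminus\emptyset)$.

**Lemma 5.1** *In every cluster:*

*(i) $n(\sigma)\le b(\sigma)+g$;*

*(ii) $n(\sigma\setminus\sigma')\le2L(\sigma\setminus\sigma')+g$;*

*(iii) a rigid segment $\sigma$ lies in the routes of at most $b(\sigma)$ tasks;*

*(iv) at most $2g$ sets are postponed.*

*Proof.* The statement is trivial at the root. Assume it for $A$, and let $B$ be a child.

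Every type uses a segment of $H_1$. So (i), (1) and Lemma 3.3(i) show that $A$ has at most $K^{22}$ tasks, and Lemma 4.1 applies. Using (i) in the open case and (iii) otherwise, we get:
$$\text{at most }b(\sigma_t)\text{ tasks not designated for }(t,B)\text{ have a route containing }\sigma_t.\tag{6}$$

Test 2 has mean at most $g$, which gives (iv). By (6) and Lemma 3.3(i), test 1 has mean at most $\frac32L(\sigma\setminus\sigma')+1$, which gives (ii).

For (i), take test 1 with $\sigma'=\emptyset$. By (6), $\mu\le\bar b+L_0$. If $L(\sigma)>W/2$, then $\bar b+L_0>W/2$, and so
$$n(\sigma)\le\mu+\xi(\mu+W)/8\le(1+\xi)(\bar b+L_0)\le b(\sigma).$$

Now let $L(\sigma)\le W/2$, so that $\mu\le2W$. Let $p_i$ be the fraction of the options of task $i$ that the test specifies. If the task has type $\tau$, put $q_i=q_\tau\ge p_i$. By (6), and by (i) for $A$,
$$\sum p_i\le\bar b,\qquad\sum q_i\le\bar b+g.$$
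Reading $\sigma_{t'}$ as $\emptyset$ for $t'\notin R_\sigma$, part (ii) for $A$ gives
$$\sum_iq_i(1-q_i)=\frac1{T^2}\sum_{t\in R_\sigma}\sum_{t'=1}^Tn(\sigma_t\setminus\sigma_{t'})\le2\mathcal V+g.$$
Moreover $p_i(1-p_i)\le q_i(1-q_i)+q_i-p_i$. The pairs born at $A$ contribute at most $L_0$ to each of $\mu$ and $v$. Therefore
$$\mu+\theta v\le(1-\theta)\bar b+\theta(\bar b+g)+\theta(2\mathcal V+g)+(1+\theta)L_0\le b(\sigma)+2\theta g,$$
by Lemma 3.3(iii). Adding $g/4$ proves (i).

For (iii), let $\sigma$ be a segment of a network of $B$ that is rigid because of the child $B'$ of $B$. Take two equivalent families of paths between pins of $B$. We claim that their routes in this network both contain $\sigma$ or both avoid it.

Otherwise the sum of the two routes and the set $Q$ is an even subgraph of $G[A]$. It meets $E(B')$ exactly in $\sigma\cap E(B')$. Its remaining edges show that $\partial(\sigma\cap E(B'))$ is open, a contradiction.

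Disregard the networks irregular at $B$, since they create no tasks there. Call an agent of $A$ *odd* if the route of its trace in $B$ contains $\sigma$. By the claim, this depends neither on the option nor on the gaps. Every path of an odd pair gives a type using $\sigma$, so at most $L_0$ pairs are odd.

Let $J$ be the set of odd tasks, and suppose $J\ne\emptyset$. For every $t$ regular at $B$, the segment $\sigma_t$ then exists, $t$ belongs to $R_\sigma$, and the tasks whose route contains $\sigma_t$ are exactly those of $J$. The sets $\sigma_t\cap E(B)$ are all equivalent, so their $\partial$'s are all open or all not open.

Hence the same subset $J'\subseteq J$ is undesignated for every regular $t$. By (6) and (4), $|J'|\le(1+\xi)\bar b$. Only $J'$ and the odd pairs create tasks whose route contains $\sigma$. Lemma 3.3(ii) now gives (iii). □

**Lemma 5.2** *For every postponed set $X$ we can find an edge set $F_X$ with $\partial F_X=X$, such that each edge lies in at most $24g$ of the sets $F_X$.*

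*Proof.* Regard a singleton as its own child. Treat the three residue classes of depth modulo $3$ separately. For one class, visit from the top down the clusters $C$ whose grandchildren have depth in that class. We maintain that $C$ holds at most $8g$ *units*. A unit is an obligation to join two pins of $C$. The first clusters visited hold none.

Form a graph $G_C$ from the trees $\Theta_B$ of the grandchildren $B$ and the edges joining different grandchildren. It is connected and contains the pins of $C$.

Serve each set $X$ postponed at $B$ by the unique $F\subseteq\Theta_B$ with $\partial F=X$. Since $X$ is open, $X=\partial Q$ for some $Q\subseteq E(C)\setminus E(B)$. Inside each other grandchild, replace the edges of $Q$ by tree edges with the same $\partial$. Together with $F$ this gives an even subgraph of $G_C$. So $F$ contains no bridge of $G_C$.

Serve each unit by its path in a fixed spanning tree of $G_C$, plus an independent, uniformly random sum modulo $2$ of the three even subgraphs of Fact E. Each unit then uses each non-bridge with probability $1/2$.

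Classify the edges by the tree paths and the even subgraphs that contain them. As $C$ has at most $K^4$ pins, there are $O(K^4)$ classes. By Hoeffding's inequality, more than $6g$ units use a given class of non-bridges with probability at most $\exp(-g)$. After an expected constant number of trials, no class has this property.

A bridge now lies in at most $8g$ of the chosen edge sets, and a non-bridge in at most $6g+2g$. Let $B'$ be a child of a grandchild $B$. By Lemma 3.2(iii), each chosen set contains all or none of the path $\Theta_B\cap E(B')$. If it contains this path, we remove the path and pass its two ends to $B'$ as a unit. So $B'$ receives at most $8g$ units. All other edges are fixed.

In each residue class, an edge can be fixed at only one cluster $C$. This gives the bound $3\cdot8g$. □

**Theorem 5.3** *Consider a unit routing problem in an undirected multigraph. Let $m\ge|E|+k+4$, $0<\epsilon<1$ and $\lambda=\ln(2+\epsilon^{-1}\ln m)$. In expected polynomial time we can find one path for each pair such that every edge $e$ carries at most*
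$$(1+\epsilon)x(e)+O\left(\sqrt{\lambda\ln m/\epsilon}+\lambda^2/\epsilon\right)$$
*paths.*

*Proof.* First take a normal instance. Run BUILD, run ROUND on all non-singleton clusters from the top down, and apply Lemma 5.2. Every replacement preserves $\partial$. So the sum modulo $2$ of the edges fixed for a pair contains a path joining that pair. An edge $e$ receives load from three sources.

First, $e$ is a crossing edge of exactly one cluster $A$. By Lemmas 5.1(i), 3.3(i) and 3.1(ii), and by (3), its test 3 has mean
$$\mu\le(1+\epsilon)(y_A(e)+\eta)+1+g+x_A(e)\le(1+\epsilon)x(e)+O(g).$$
So it contributes at most $(1+2\epsilon)x(e)+O(g)$.

Second, the postponed sets contribute at most $24g$.

Third, every other use of $e$ is by a detour or by a network in which $e$ is exceptional. Let $Y$ be the sum of the variables $Y_e$ over the at most $h_0$ clusters containing $e$. Applying Lemma 4.1(iii) conditionally, level by level, gives $\mathbb E\,z^Y\le4^{h_0}$. With probability at least $1/2$, all edges therefore satisfy
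$$Y\le\log_z(2m^54^{h_0})=O(1+\ln m/\ln K).$$
We check this and repeat on failure.

The total load is at most $(1+2\epsilon)x(e)+O(\Gamma)$. The choice of $K$ gives
$$\Gamma=O\left(\frac{\ln w}\theta+\sqrt{\frac{\ln m}\theta}\right)=O\left(\frac{\lambda^2}\epsilon+\sqrt{\frac{\lambda\ln m}\epsilon}\right).$$
All objects have size polynomial in $m$ and $K\le m^{O(1)}$.

Finally, apply Lemma 2.1 with $\epsilon/6$ in place of $\epsilon$. If $\epsilon/6<1/m$, arbitrary paths suffice, because then $k\le6/\epsilon$. □

**Theorem 5.4** *Let $G$ be undirected and let $r^*$ be fractionally routable subject to $c$. Put $m=|E|+|D|+4$, let $0<\epsilon<1$, and let $\lambda=\ln(2+\epsilon^{-1}\ln m)$. If $c(e)\ge c_0(\epsilon^{-3/2}\sqrt{\lambda\ln m}+\epsilon^{-2}\lambda^2)$ for all $e$, then in expected polynomial time we can find an integer multiflow subject to $c$ with*
$$f(d)=\lfloor(1-\epsilon/2)r^*(d)\rfloor\qquad\text{for all }d\in D.$$

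*Proof.* Scale the fractional flow of each $d$ down to the stated value. The loads are then at most $(1-\epsilon/2)c$. Decompose each flow into at most $|E|$ paths, and keep the integer part of every path value.

The remainder of each commodity has an integer value of at most $|E|$. Splitting it into unit flows gives a unit routing problem with $k\le|E||D|$. Apply Theorem 5.3 with $m^2$ and $\epsilon/4$. The total load on $e$ is at most
$$(1-\epsilon/4)c(e)+O\left(\sqrt{\lambda\ln m/\epsilon}+\lambda^2/\epsilon\right).$$
For large $c_0$ this is at most $c(e)$. □

This is the theorem of the introduction. The corollary follows because $\lfloor3r/4\rfloor\ge r/2$ for all integers $r\ge2$.

## 6 Conclusion and Open Problems

1. For fixed $\epsilon$, capacities of order $\sqrt{\log m\,\log\log m}$ suffice in undirected graphs. We do not claim that this is optimal. The integrality gaps of [2] show that the additive term in Theorem 5.3 must be $\Omega(\log\log m/\log\log\log m)$.

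2. The square root arises only from the detours and the exceptional edges. With $K=w^{100}$, the other additive errors are $O(\lambda^2/\epsilon)$. Do capacities $(\epsilon^{-1}\log\log m)^{O(1)}$ suffice?

3. Can the algorithm be derandomized, as the one in [17] was?

## References

[1] M. Andrews; *Approximation algorithms for the edge-disjoint paths problem via Raecke decompositions.* FOCS 2010.

[2] M. Andrews, J. Chuzhoy, V. Guruswami, S. Khanna, K. Talwar, L. Zhang; *Inapproximability of edge-disjoint paths and low congestion routing on undirected graphs.* Combinatorica 30 (2010), 485–520.

[3] S. Arora, E. Hazan, S. Kale; *The multiplicative weights update method: a meta-algorithm and applications.* Theory of Computing 8 (2012), 121–164.

[4] P. Chalermsook, J. Chuzhoy, A. Ene, S. Li; *Approximation algorithms and hardness of integral concurrent flow.* STOC 2012, 689–708.

[5] J. Chuzhoy; *On vertex sparsifiers with Steiner nodes.* STOC 2012.

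[6] J. Chuzhoy, V. Guruswami, S. Khanna, K. Talwar; *Hardness of routing with congestion in directed graphs.* STOC 2007.

[7] J. Chuzhoy, S. Li; *A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2.* J. ACM 63 (2016).

[8] D. Coppersmith, M. Elkin; *Sparse sourcewise and pairwise distance preservers.* SIAM J. Discrete Math. 20 (2006), 463–501.

[9] B. Haeupler, B. Saha, A. Srinivasan; *New constructive aspects of the Lovász Local Lemma.* J. ACM 58 (2011); arXiv:1001.1231.

[10] F. Jaeger; *Flows and generalized coloring theorems in graphs.* J. Combin. Theory Ser. B 26 (1979), 205–216.

[11] T. Leighton, S. Rao, A. Srinivasan; *Multicommodity flow and circuit switching.* HICSS 1998.

[12] R. Moser, G. Tardos; *A constructive proof of the general Lovász Local Lemma.* J. ACM 57 (2010).

[13] C. Harrelson, K. Hildrum, S. Rao; *A polynomial-time tree decomposition to minimize congestion.* SPAA 2003. Building on H. Räcke; *Minimizing congestion in general networks.* FOCS 2002.

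[14] H. Räcke; *Optimal hierarchical decompositions for congestion minimization in networks.* STOC 2008.

[15] P. Raghavan, C. D. Thompson; *Randomized rounding: a technique for provably good algorithms and algorithmic proofs.* Combinatorica 7 (1987), 365–374.

[16] D. Reimer; *Proof of the van den Berg–Kesten conjecture.* Combin. Probab. Comput. 9 (2000), 27–32.

[17] A. Srivastav, P. Stangier; *Integer multicommodity flows with reduced demands.* ESA 1993; Report 93.146, Universität zu Köln.
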